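# Performance of PPN with Time-Varying Speed against Several Stationary Targets – Capture Region and Target Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Planar pure proportional navigation (PPN) is studied when the command responds to a weighted sum of the line-of-sight rates of $M\ge2$ stationary point targets, with constant positive gains $N_1,\dots,N_M$ of total $N$. The speed may vary with time, and there is no acceleration limit or lag. First, the trajectory is obtained in closed form. Then the capture region is analyzed. A target with gain below 1 is reached from at most countably many headings at each launch point. If the smallest gain $N_{\min}$ exceeds 1, at most $1+(M-1)\lceil 1/(2N_{\min}-2)\rceil$ headings miss all targets, and this bound is sharp for every such choice of gains. Next, for gains at least 1 and a distant launch with uniformly random bearing, the possible probabilities of reaching each target are determined exactly. They are $(2N_j-1+x_j)/(2N-2)$, where $x_j\ge0$, $\sum x_j=M-2$ and $\sum\lceil x_j\rceil\ne M-1$. Finally, the results are illustrated by exactly solvable scenarios.

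## 1 Introduction

Pure proportional navigation (PPN) turns the velocity of a pursuer in proportion to the rotation of the line of sight (LOS). Its qualitative behavior was described in Ref. [1], and a closed-form solution for a non-maneuvering target was given in Ref. [2]. In Ref. [3], Liu, Li and Liang worked in the arc-length domain, where the path against a stationary target does not depend on the speed history. With gain above 1 and no acceleration limit, exactly one initial heading fails, namely the one pointing directly away from the target.

These results assume a single LOS. Suppose that several objects are in view and the pursuer responds to a weighted mean of their LOS rates. Does it still reach one of them, and if so, which one? A combination of single-target commands also appears in Ref. [4], but there the weights depend on time and the pursuer commits to one evader at a given moment. Here the weights are constant and no decision is ever made.

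The trajectories turn out to be geodesics of a flat metric, and such geodesics have their own literature. Limit sets of geodesics without self-intersections are studied in Refs. [5] and [6]. The decomposition of a flat surface into a core and domains of poles was introduced in Ref. [7]. It was developed in Ref. [8] in a setting that covers rational gains, and for integer gains that paper bounds the number of trajectories running from infinity to infinity. When all gains equal 1, the decomposition corresponds to the "periodgon" of Ref. [9]. Section 3.2 adapts these constructions to real gains, and the idea of the decomposition is theirs.

Two results are proved, both for planar motion, point capture and unlimited acceleration. Theorem 1 gives the sharp number of failing headings at an arbitrary launch point when all gains exceed 1. It also shows that a total gain $N$ shared equally among $M$ targets gives capture from almost every heading if $M\le N$, and from almost no heading if $M>N$. Theorem 2 gives the exact set of target selection probabilities for a distant launch when all gains are at least 1. For two targets these probabilities do not depend on the geometry at all. To the author's knowledge, neither result appears in the guidance literature or in the literature on flat surfaces.

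## 2 Problem Formulation

The plane is identified with $\mathbb C$. The targets are distinct fixed points $a_1,\dots,a_M$, with $M\ge2$. The pursuer has position $z$, heading $\varphi$ and continuous speed $v(t)>0$. Its arc length $s$ satisfies

$$\frac{ds}{dt}=v(t),\qquad \int_0^\infty v\,dt=\infty, \tag{1}$$

and a prime denotes $d/ds$. Write $a_j-z=r_je^{iq_j}$, and let $\theta_j=\varphi-q_j$ be the leading angle for target $j$. Then

$$z'=e^{i\varphi},\qquad r_j'=-\cos\theta_j,\qquad r_jq_j'=-\sin\theta_j. \tag{2}$$

The lateral acceleration command is $v\sum_jN_j\dot q_j$, with constants $N_j>0$. Put $N=\sum_jN_j$ and $N_{\min}=\min_jN_j$. Dividing the command by $v^2$ gives the guidance curvature

$$\varphi'=\sum_{j=1}^MN_jq_j'. \tag{3}$$

As in Ref. [3], the speed has disappeared, so everything below holds for every speed history satisfying Eq. (1).

A trajectory is *captured by $a_j$* if it tends to $a_j$ within finite arc length, and hence within finite time. An initial heading $\varphi_0$ at a launch point $z_0\notin\{a_1,\dots,a_M\}$ *fails* if its trajectory is captured by no target.

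For a distant launch, fix a heading error $\theta_0\in(-\pi,\pi)$ and take

$$z_0=Re^{i\gamma},\qquad \varphi_0=\gamma+\pi+\theta_0, \tag{4}$$

with the bearing $\gamma$ uniformly distributed. The *selection probability* $p_j$ is the limit, as $R\to\infty$, of the probability of capture by $a_j$.

## 3 Analysis of PPN against Several Stationary Targets

### 3.1 Closed-Form Solution Analysis

Define the Schwarz–Christoffel integral $F$ by

$$f(z)=\prod_j(z-a_j)^{-N_j},\qquad F(z)=\int f(z)\,dz,\qquad \lambda=|f|, \tag{5}$$

with branches continued along the trajectory. Since $(\arg f)'=-\sum N_jq_j'$, Eq. (3) says that $\arg(fz')$ is constant. Therefore

$$F(z(s))=F(z_0)+\sigma(s)\,e^{i[\varphi_0+\arg f(z_0)]},\qquad \sigma(s)=\int_0^s\lambda\,ds. \tag{6}$$

The trajectories are thus the geodesics of the flat metric $\lambda|dz|$. They will be called *straight*, and $\sigma$ will be called the *flat length*.

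If $N>1$, termwise integration near infinity gives

$$F=c+\frac{\zeta^{1-N}}{1-N},\qquad \lambda|dz|=|\zeta|^{-N}|d\zeta|, \tag{7}$$

where $\zeta=z+O(1)$ is a conformal coordinate. Infinity is therefore a cone point $o$ of total angle $2\pi(N-1)$, at finite flat distance. A trajectory that reaches $o$ escapes to infinity in the plane. The straight rays leaving $o$ begin along the lines $\arg\zeta=\gamma$, and a range $d\gamma$ of bearings occupies the angle $(N-1)\,d\gamma$ at $o$.

If $N_j<1$, then near $a_j$ we have $F=c+(z-a_j)^{1-N_j}g(z)$ with $g$ holomorphic. The constant $c$ takes countably many values as the branch varies. Along a trajectory tending to $a_j$ we have $F\to c$, and by Eq. (6) the value $c$ determines $\varphi_0$. The same argument applies at $o$. Hence:

**(C)** At each launch point, at most countably many headings lead to a target with $N_j<1$. If $N>1$, at most countably many lead to $o$.

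Finally, $\Delta\ln\lambda=-2\pi\sum N_j\delta_{a_j}$. Let $D\subset\mathbb C$ be a topological disc bounded by straight sides, with interior angles $\alpha_i$ and with corners at $o$ allowed. The Gauss–Bonnet formula gives

$$\sum_i(\alpha_i-\pi)=2\pi(N_D-1), \tag{8}$$

where $N_D$ is the total gain of the targets in $D$.

### 3.2 Trajectory Structure Analysis

Throughout this subsection $N_{\min}\ge1$. Let $S$ be the sphere $\mathbb C\cup\{o\}$ with the targets removed, carrying the flat metric. Every target is at infinite flat distance, so $S$ is complete.

Three standard facts from Ref. [10] are used.

- In a complete, locally compact flat surface, possibly with cone points and polygonal boundary, each homotopy class of paths with fixed ends contains a shortest path.
- If there are no interior cone points, each local geodesic of the universal cover is the unique shortest path between its ends (the Cartan–Hadamard theorem).
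- A local isometry between two complete connected flat surfaces without interior cone points, taking boundary to boundary and interior to interior, is a covering.

A straight segment from $o$ to $o$, with its interior in $\mathbb C$, will be called a *through-path*.

**Step 1: through-paths do not cross themselves.** Otherwise, the first self-intersection closes a simple loop with one corner, of interior angle $\alpha\ne\pi$. Eq. (8) gives $N_D=(\pi+\alpha)/2\pi>0$. The loop therefore surrounds a target, so $N_D\ge1$ and $\alpha>\pi$. At such a corner, the earlier part of the path arrives from inside the loop. That part does not otherwise meet the loop, so it is bounded. This is impossible, because it comes from infinity.

**Step 2: decomposition of the plane.** A finite family of disjoint through-paths cuts $\mathbb C$ into discs whose adjacency graph is a tree. By Eq. (8), a disc without targets has at least three sides. So at most $M$ vertices of the tree have degree below three, and the tree has at most $2M$ vertices. A maximal family therefore exists. It is nonempty, because a shortest loop in a nontrivial homotopy class at $o$ consists of through-paths.

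Take one closed disc of a maximal family, remove its targets, and regard its corners as distinct points. A shortest path in a homotopy class between corners is a chain of straight segments joining corners. By Step 1 and maximality, all these segments are sides. The boundary thus generates the fundamental group, so the disc contains at most one target.

*Case 1: one target.* The boundary lifts to a line in the universal cover, and shortest paths between its corners follow this line. All corner angles are therefore at least $\pi$. A disc with one target $a_j$ and all angles at least $\pi$ is called a *cell* $E_j$.

*Case 2: no target.* By Eq. (8), at least three corners have angle below $\pi$. If $c$ is one of them, the shortest path between its two neighbors avoids $c$ and follows the rest of the boundary. Hence the corners with angle below $\pi$ are exactly $c$ and its neighbors. Applying this to a neighbor shows that there are only three corners, so the disc is a Euclidean triangle.

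Adjacent triangles are now merged. The resulting *polygons* are discs glued from Euclidean triangles, with all vertices on the boundary. The decomposition is recorded by a *diagram*. This is a finite tree with $M$ numbered vertices, for the cells, whose other vertices are polygons. No two polygons are adjacent, and the sides of each polygon correspond to its edges in the tree.

**Step 3: motion in a cell.** Let $E_j$ have $m_j$ sides and corner angles $\pi+\beta_i$. By Eq. (8),

$$\beta_i\ge0,\qquad \sum_i\beta_i=B_j:=2\pi(N_j-1). \tag{9}$$

The boundary of the universal cover $\tilde E_j$ is a geodesic. By uniqueness, a straight ray leaving the boundary into the interior never returns to it.

Form a *model cell* by placing a perpendicular half-strip on each side and an infinite sector of angle $\beta_i$ at each corner. Following perpendicular rays gives a local isometry from the model to $E_j$. It maps interior to interior and is bijective on the boundary. It is therefore a one-sheeted covering, and $E_j$ is isometric to the model.

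Let $h$ be the height in a half-strip, or the distance to the apex in a sector. Let $\chi\in[0,\pi]$ be the angle between a trajectory and $\nabla h$, so that $dh/d\sigma=\cos\chi$. In a half-strip, $\chi$ is constant. In a sector, it decreases by the angle swept about the apex.

Once $\chi<\pi/2$, the height grows at least linearly in $\sigma$, and $z\to a_j$. Integrating $\lambda$ radially near $a_j$ gives $h\le Cr_j^{1-N_j}$ if $N_j>1$, and $h\le C\ln(1/r_j)$ if $N_j=1$. So $r_j=O(\sigma^{-1/(N_j-1)})$ in the first case, and $r_j$ decays exponentially in the second. In both cases the remaining arc length, which is at most $C\int r_j^{N_j}d\sigma$, is finite. In particular:

**(E)** A trajectory entering $E_j$ through a side or from a corner is captured by $a_j$.

Suppose instead that a trajectory stays in $E_j$ forever with $\chi\ge\pi/2$. Then $h$ is bounded and $\chi\to\pi/2$. The trajectory circles the cell infinitely often, and $\chi$ drops by $B_j$ on each circuit. This forces $N_j=1$ and $\chi\equiv\pi/2$, which is a closed orbit.

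In a polygon, straight segments are shortest paths and so have bounded length. A trajectory there must reach a corner or cross a side into a cell. Consequently, every trajectory is captured, reaches $o$, or is a closed orbit in a cell of gain 1.

**Step 4: every diagram occurs.** Fix the gains and any diagram. Give a positive length to each edge joining two cells. For each cell, choose a cyclic order of its sides and numbers $\beta_i$ satisfying Eq. (9). Glue the corresponding model cells and polygons.

With the corners removed and the ends of the cells filled in, these are discs glued along a tree, so they form a plane. The glued surface is thus a sphere with $M$ punctures, and all corners become one point $o$. If polygon $P$ has $n_P$ sides, the angle at $o$ is

$$\sum_j(m_j\pi+B_j)+\sum_P(n_P-2)\pi=2\pi(N-1), \tag{10}$$

because a tree has one more vertex than it has edges.

In a cell of perimeter $L$, the level curves of $h$ have length $L+B_jh$. Since $\int^\infty dh/(L+B_jh)=\infty$, the cell has infinite conformal modulus. Uniformization now identifies the surface with a sphere punctured at some points $a_j$, with $o=\infty$ and with metric $\lambda|dz|$, where $\ln\lambda$ is harmonic.

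By Gauss–Bonnet and Eq. (9), the flux of $\ln\lambda$ around $a_j$ is $-2\pi N_j$. Hence $\lambda=|z-a_j|^{-N_j}|e^{g}|$, with $g$ holomorphic in a punctured disc. We use Lemma 9.6 of Ref. [11]: a zero-free holomorphic function $G$ on a punctured disc is meromorphic at the puncture if $\int|G||dz|=\infty$ along every path to it. By completeness, this applies to $G=(z-a_j)^{-\lceil N_j\rceil}e^g$. So $e^g$ is meromorphic and has a single-valued logarithm, which makes $g$ holomorphic at $a_j$.

At infinity, Eq. (10) gives $\lambda\asymp|z|^{-N}$. The harmonic function $\ln\lambda+\sum N_j\ln|z-a_j|$ is then bounded, and hence constant. Up to scale, the glued surface is the surface $S$ of the configuration $a_1,\dots,a_M$.

### 3.3 Capture Region Analysis

If $N_{\min}\ge1$, statement (C) and Step 3 show that at most countably many headings fail at any launch point. If $N_j=1$, the cell $E_j$ is a half-cylinder. Each of its interior points is joined to a corner by infinitely many straight segments, so infinitely many headings fail there.

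Now suppose that $N_{\min}>1$, so that a heading fails only by reaching $o$. Put

$$K=\left\lceil\frac1{2(N_{\min}-1)}\right\rceil,\qquad\text{so that } KB_j\ge\pi\text{ for all }j. \tag{11}$$

*Case 1: $z_0$ is not interior to a cell.* If $z_0$ lies in a closed polygon, statement (E) and uniqueness leave at most one failing heading for each corner. There are at most $M$ corners, since the sides border different cells. If $z_0$ lies on a side shared by two cells, exactly two headings fail.

*Case 2: $z_0$ is interior to $E_j$.* Lift $z_0$ to $\tilde E_j$. Call a boundary point *visible* if a straight segment through the interior joins it to $z_0$.

The segments to two visible points, together with the boundary arc between them, bound a flat disc. By Gauss–Bonnet, its three angles at $z_0$ and at the two points sum to $\pi-\sum\beta_i$, where the sum is over the corners strictly between the two points. This sum of $\beta_i$ is therefore below $\pi$. Any $Km_j$ consecutive corners contribute $KB_j\ge\pi$. Hence all visible points lie on $Km_j$ consecutive closed sides, among which each side of $E_j$ appears $K$ times.

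At most $Km_j+1$ headings end at corners of these sides. Every other failing heading crosses the interior of one of them, say $e$. By (E), the region beyond $e$ is a polygon, say with $n_e$ sides. The trajectory ends at one of its $n_e-2$ corners not on $e$. Each such corner accounts for at most one heading, by uniqueness in $\tilde E_j$ with this polygon attached.

Set $n_e=2$ when the region beyond $e$ is a cell. Summing over the sides of $E_j$, the number of failing headings is at most

$$Km_j+1+K\sum_e(n_e-2)=1+K\sum_e(n_e-1)\le1+K(M-1). \tag{12}$$

The last inequality holds because $n_e-1$ counts the cells reached through $e$, directly or across one polygon. These cells are all distinct, since the diagram is a tree.

*Sharpness.* Choose $j$ with $N_j=N_{\min}$. By Step 4, there is a configuration in which $E_j$ is adjacent to all the other cells, with $\beta_1=B_j$ and all other $\beta_i=0$. The boundary of $\tilde E_j$ then consists of straight stretches of $M-1$ sides each, turning by $B_j$ between stretches.

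Develop $\tilde E_j$ into the plane by $F$, and consider $K$ consecutive stretches. Their inward normals span the angle $(K-1)B_j<\pi$. So some point $w$ lies strictly on the inner side of all $K$ supporting lines.

From each point $b$ of these stretches, draw the straight segment with developed vector $w-F(b)$. It enters the interior, so it exists by Step 3. Its endpoint depends continuously on $b$ and always develops to $w$. Since $F$ is locally injective in the interior, the endpoint is constant. This point sees all $K(M-1)+1$ corners of the stretches, and each gives a different failing heading.

In summary:

**Theorem 1.** *Consider the law (3) with $M\ge2$ distinct targets.*

*(a) If $N_j<1$, then at each launch point at most countably many headings are captured by $a_j$.*

*(b) If $N_{\min}\ge1$, then at each launch point at most countably many headings fail. If $N_{\min}=1$, every configuration has launch points where infinitely many fail.*

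*(c) If $N_{\min}>1$, then at each launch point at most*

$$1+(M-1)\left\lceil\frac1{2(N_{\min}-1)}\right\rceil \tag{13}$$

*headings fail, each by escaping to infinity. For every such vector of gains, some configuration and launch point attain this number.*

In particular, at most $M$ headings fail when all gains are at least $3/2$. This extends the single failing heading of Ref. [3].

### 3.4 Target Selection Analysis

Again let $N_{\min}\ge1$. A ray leaving $o$ enters a cell, follows a side, or enters a polygon. By (E) and uniqueness, all but finitely many rays are captured.

**Reduction to rays.** By Eq. (7), the motion in the coordinate $\zeta$ is single-target PPN with gain $N$ toward $\zeta=0$. Let $\theta$ be the leading angle in this coordinate. The solution in Ref. [3], Eqs. (16) and (23), shows that $\theta$ moves monotonically toward zero, with

$$|\zeta|^{1-N}\sin\theta=\text{const},\qquad \theta-(N-1)\arg\zeta=\text{const}. \tag{14}$$

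For the launch (4), the initial values of $\arg\zeta$ and $\theta$ tend to $\gamma$ and $\theta_0$ as $R\to\infty$. On first reaching a fixed large circle $|\zeta|=R_1$, the trajectory therefore satisfies

$$\theta\to0,\qquad \arg\zeta\to\gamma-\frac{\theta_0}{N-1}. \tag{15}$$

Its state converges to that of the ray from $o$ with this bearing. If that ray is captured by $a_j$, it reaches an interior state of $E_j$ with $\chi<\pi/2$. This condition is open, so the launch (4) is also captured by $a_j$ for all large $R$.

By dominated convergence, $p_j$ exists and does not depend on $\theta_0$. It is the fraction of the total angle $2\pi(N-1)$ at $o$ taken by rays captured by $a_j$.

**Counting the angle.** The corners of $E_j$ contribute $m_j\pi+B_j$. Let $V_j$ be the total angle of the rays that start at corners of polygons and leave through a side of $E_j$. By (E), no other rays contribute, apart from finitely many. Therefore

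$$p_j=\frac{2N_j-1+x_j}{2N-2},\qquad x_j=m_j-1+\frac{V_j}{\pi}\ge0. \tag{16}$$

Since $\sum p_j=1$, we have $\sum x_j=M-2$.

The vector $x$ depends only on the diagram, and by Step 4 every diagram occurs for the given gains. It remains to decide which vectors come from diagrams.

Each side of a polygon is the base of one of its triangles, so it is seen under a positive angle from the opposite corner. Thus $x_j=0$ exactly when $E_j$ is a leaf of the tree attached to another cell. For $M\ge3$, deleting such a leaf lowers the neighbor's coordinate by 1 and leaves the others unchanged. Attaching a leaf has the opposite effect.

We show by induction on $M$ that a nonnegative vector with sum $M-2$ comes from a diagram if and only if $\sum\lceil x_j\rceil\ne M-1$. For $M=2$, the only vector is $(0,0)$. It satisfies the condition and comes from a single edge. Let $M\ge3$.

*Case 1: all $x_j>0$.* Then $\sum\lceil x_j\rceil\ge M$, so the condition holds. Inscribe an $M$-gon in a circle so that side $j$ cuts off the arc $2\pi x_j/(M-2)$, and attach $E_j$ to that side. Each of the other $M-2$ vertices sees side $j$ under the angle $\pi x_j/(M-2)$. Hence $m_j=1$ and $V_j=\pi x_j$, as required.

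*Case 2: some $x_j=0$.* If $x$ comes from a diagram, delete the leaf $E_j$. Both $M$ and $\sum_i\lceil x_i\rceil$ drop by 1, so the condition follows by induction.

Conversely, assume the condition. If all coordinates were below 1, the number of nonzero coordinates would exceed $M-2$ and be at most $M-1$. This would give $\sum_i\lceil x_i\rceil=M-1$. So some $x_i\ge1$. Delete coordinate $j$, subtract 1 from $x_i$, and realize the new vector by induction. Attaching $E_j$ to $E_i$ as a leaf then realizes $x$.

In summary:

**Theorem 2.** *Fix $M\ge2$ gains, all at least 1. For every configuration, the selection probabilities exist and are independent of $\theta_0\in(-\pi,\pi)$. As the configuration varies, the vectors $(p_1,\dots,p_M)$ that occur are exactly those given by*

$$p_j=\frac{2N_j-1+x_j}{2N-2},\qquad x_j\ge0,\qquad \sum_jx_j=M-2,\qquad \sum_j\lceil x_j\rceil\ne M-1. \tag{17}$$

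*In particular,*

$$\frac{2N_j-1}{2N-2}\le p_j\le\frac{2N_j+M-3}{2N-2}, \tag{18}$$

*and both bounds are attained.*

No placement of the other targets can push $p_j$ below the left side of Eq. (18). For two targets the bounds coincide, and

$$p_1=\frac{2N_1-1}{2N-2}=\frac{N_1}{N}+\frac{N_1-N_2}{2N(N-1)}. \tag{19}$$

The target with the larger gain is thus chosen more often than its weight $N_1/N$ would suggest.

## 4 Exactly Solvable Scenarios

The values in this section are derived exactly. No numerical simulation is used.

### 4.1 Scenario 1: Two Targets with $N_1=N_2=3/2$

Take $a_1=1$ and $a_2=-1$. In the right half-plane, slit along $[1,\infty)$, write $z=\cosh\xi$ with $0<\operatorname{Im}\xi<\pi/2$. Then $F=-\coth\xi$ maps this region onto the upper half-plane. The imaginary axis, which separates the two cells, goes to $(-1,1)$, and $o$ corresponds to $\pm1$.

Headings aimed at $(-1,1)$ are captured by $a_2$, and the two aimed at $\pm1$ fail. The others move away from the real $F$-axis, either at once or after crossing the slit, and are captured by $a_1$. The number of failures agrees with Eq. (13).

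The segment $[-1,1]$ subtends the angle $2\operatorname{Im}\xi$ at $F$, and $2\cos\operatorname{Im}\xi=r_2-r_1$. By symmetry, the fraction of headings captured by $a_2$ at any launch point is

$$\frac1\pi\arccos\frac{r_2-r_1}{2}. \tag{20}$$

At long range this tends to $|\gamma|/\pi$ for $|\gamma|\le\pi$. Its mean is $1/2$, in agreement with Eq. (19).

### 4.2 Scenario 2: Collinear Targets

Let $a_1>\dots>a_M$ be real, with all gains at least 1. For each $j<M$, take a shortest path from $o$ to the interval $(a_{j+1},a_j)$. By reflection it can be chosen in the upper half-plane, and it meets the interval at a right angle. Together with its mirror image it forms a through-path. These through-paths are disjoint, because two shortest paths from $o$ cannot cross.

By Eq. (8) and symmetry, the two outer regions have one corner of angle $(2N_j-1)\pi$. Each inner region has two corners of angle $N_j\pi$. All the regions are therefore cells. The ray from $o$ with bearing $\gamma$ is captured by $a_j$ whenever $\gamma_{j-1}<|\gamma|<\gamma_j$, where $\gamma_0=0$, $\gamma_M=\pi$ and

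$$\gamma_j=\pi\,\frac{N_1+\dots+N_j-1/2}{N-1},\qquad 1\le j<M. \tag{21}$$

These sectors do not depend on the spacing of the targets, and $x=(0,1,\dots,1,0)$.

### 4.3 Scenario 3: Equal Gains

Table 1 applies Theorem 1 to a total gain $N=5$ shared equally.

Table 1 Largest number of failing headings with $N=5$

| Targets $M$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Failing headings | 2 | 3 | 7 | countably infinite | all but countably many |

For three targets of gain 2, Theorem 2 gives $0.3\le p_j\le0.4$. Collinear targets give $(0.3,0.4,0.3)$, and an equilateral triangle gives $(1/3,1/3,1/3)$ by symmetry. The vector $(0.3,0.35,0.35)$ corresponds to $x=(0,\tfrac12,\tfrac12)$. It can be approached arbitrarily closely, but no configuration attains it.

## 5 Conclusion

The speed independence of PPN against a stationary target persists when several LOS rates are combined with constant gains. In the planar model without acceleration limit, gains above 1 give capture from all but finitely many headings, and the largest possible number of failures has been found. For gains at least 1, the selection probabilities of a distant launch have been characterized completely. The sharp count and the selection law do not cover configurations containing a gain below 1, bounded acceleration, or three-dimensional motion.

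## References

[1] M. Guelman, A qualitative study of proportional navigation, *IEEE Trans. Aerosp. Electron. Syst.* 7 (1971), 637–643.

[2] K. Becker, Closed-form solution of pure proportional navigation, *IEEE Trans. Aerosp. Electron. Syst.* 26 (1990), 526–533.

[3] Y. Liu, K. Li and Y. Liang, Performance of PPN guided missile with time-varying speed against stationary target – new findings, arXiv preprint, October 2021.

[4] V. Turetsky, M. Weiss and T. Shima, Minimum effort pursuit guidance with delayed engagement decision, *J. Guid. Control Dyn.* (2019), doi:10.2514/1.G004393.

[5] M. Abate and F. Tovena, Poincaré–Bendixson theorems for meromorphic connections and homogeneous vector fields, arXiv:0903.3485.

[6] M. Abate and K. Rakhimov, Dynamics of Fuchsian meromorphic connections with real periods, arXiv:2406.13353.

[7] F. Haiden, L. Katzarkov and M. Kontsevich, Flat surfaces and stability structures, *Publ. Math. IHÉS* 126 (2017), 247–318.

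[8] G. Tahar, Counting saddle connections in flat surfaces with poles of higher order, arXiv:1606.03705.

[9] M. Klimeš and C. Rousseau, Generic 2-parameter perturbations of parabolic singular points of vector fields in $\mathbb C$, arXiv:1710.00883.

[10] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999, Chapters I.3, II.1 and II.4.

[11] R. Osserman, *A Survey of Minimal Surfaces*, Dover, 1986.
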